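# Memory collapse as a source of polarization in interacting language models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents built on large language models (LLMs) often keep what they hear in a retrieval database of fixed size $r$. Wang et al. (2025) study networks in which each new answer displaces the stored item farthest from it, and they replace the LLMs by Gaussian mixture models (GMMs) in order to prove that polarization occurs. We show that this eviction rule polarizes a database by itself, whichever model writes the answers. Suppose that answers are drawn independently from a fixed law. After $O(r)$ steps, from any initial database and with probability exponentially close to one, almost all stored items lie near a single deterministic point. In equilibrium, the number of exceptions is stochastically bounded as $r$ grows. This holds in every dimension for all laws with compact convex support and all Gaussian mixtures, and for almost every law on a finite set of topics. The collapse persists in arbitrary networks whenever the law of what an agent hears stays near one such law for $O(r)$ steps. For GMM networks we deduce a zero–one law, which shows that silos larger than the communication neighborhood are permanent.

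## 1 Introduction

Retrieval-augmented generation (RAG) gives a language model a database from which to draw context (Lewis et al., 2020). When several models write their answers into each other's databases, they form a simple artificial society. McGuinness et al. (2024) observed that such a society sorts itself into *silos*, groups of agents that give the same answer.

To make this phenomenon accessible to proof, Wang et al. (2025) replaced each LLM by a GMM. Their agents store $r$ vectors, admit each new answer by discarding the vector farthest from it, and refit their mixture weights. For two Gaussian components on the line, they prove that a polarized state is reached almost surely, and they bound from below the probability that it survives for a given time. Two questions remain. The first is whether any of this can be proved for LLMs: the route they propose requires both the responses of an LLM and its updates to be close to those of a GMM. The second is whether silos last: they argue informally that unbounded Gaussian answers must eventually undo every polarized state.

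In this paper we approach both questions through the eviction rule, which the two kinds of agent have in common. We prove that a large database run by this rule collapses onto one point, even though the incoming answers remain diverse and every one of them is admitted. No feedback, preference for similar neighbors, or separation between topics is needed. Since the theorem concerns only the stream of answers, it applies to black-box agents. For GMM agents it leads to a proof that large silos never dissolve.

This mechanism differs from model collapse under recursive training (Shumailov et al., 2024) and from consensus by sampling drift (Tanaka, 2026), both of which require feedback. It also differs from the majority amplification measured by Minegishi et al. (2026), which takes place inside a model whose memory drops its oldest entry.

The closest mathematical results concern rank-driven processes. Grinfeld et al. (2012) replace points of $[0,1]$ according to their ranks, and show, for example, that replacing the minimum and maximum concentrates a large sample at $1/2$. Their method needs one fixed ordering, under which the number of points below a level is a Markov chain. Our ordering changes with every arrival. Grinfeld et al. (2015) and Kennerberg and Volkov (2018) work in any dimension and discard the point farthest from the center of mass. There a sum of squared distances decreases along every trajectory, and the sample freezes at a random location. Our chain is ergodic for each $r$, and its collapse point is deterministic.

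Our proof assigns a price to each region: the least rate at which items must be added from outside to keep that region represented in the database. We show that exactly one point has only free neighborhoods, and that a region holding a positive fraction of a database at late times must be free. The comparison principle behind this is the inclusion property of stack algorithms for caches (Mattson et al., 1970). We also use the backward construction of Loynes (1962). Kelly and Yudovina (2018) used monotonicity, a zero–one law and infinite reservoirs to obtain deterministic thresholds in a one-dimensional order book, and these three devices appear here as well.

**Outline of paper.** Section 2 defines the update rule and the agents. Section 3 states the results, and Section 4 gives examples. Sections 5 and 6 discuss scope and open questions. The proofs are in the appendices.

## 2 Retrieval databases and the agents that use them

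**Background.** Answers are embedded in a metric space $(S,\operatorname{dist})$, with open balls $B(x,\rho)$. Following Wang et al. (2025), we call an agent's database its *RAG*. We regard a RAG $R$ as a finite counting measure on $S$. Thus $R(A)$ is the number of entries in $A$, the size is $|R|=R(S)$, and $R\le R'$ means inclusion of multisets. We write $R\setminus R'=(R-R')_+$.

### 2.1 The farthest-point update

For $y\in S$, let $\prec_y$ order $S$ by increasing distance from $y$, with ties broken by a fixed Borel linear order. On receiving $y$, the RAG $R$ becomes
$$\Phi_yR=R+\delta_y-\delta_\xi ,$$
where the *evicted point* $\xi$ is the $\prec_y$-last point of $R+\delta_y$. A stream of answers $y_1,y_2,\dots$ produces $R_t=\Phi_{y_t}R_{t-1}$. We call a law $\nu$ on $S$ *admissible* in each of the following cases.

- **(A)** $S$ is compact, $\nu$ has full support, and for all $a\ne b$ in $S$ there is $z\in S$ with
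$$\operatorname{dist}(y,z)<\max\{\operatorname{dist}(y,a),\operatorname{dist}(y,b)\}\quad\text{for all }y\in S.$$
- **(B)** $S=\mathbb R^d$, and $\nu$ has a positive continuous density and a finite $d$th moment.
- **(C)** $S$ is finite, and $\nu$ lies outside a Lebesgue-null subset of the simplex, specified in Appendix A.3. Here the $\prec_y$ may be arbitrary total orders, provided $y$ is first in $\prec_y$.

**Remark 1.** Case (A) includes every law on $\mathbb R^d$ with compact convex support: take $z=(a+b)/2$. It also includes normalized embeddings whose support is geodesically convex and has positive pairwise inner products: take $z=(a+b)/\|a+b\|$. Case (B) includes every finite mixture of nondegenerate Gaussians. Case (C) describes topic counts when topics form clusters so tight that their order by distance does not depend on the representatives chosen.

### 2.2 Interacting Gaussian mixture models

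Fix nondegenerate Gaussian densities $f_1,\dots,f_n$ on $\mathbb R^d$, with means $\mu_1,\dots,\mu_n$, and put $f_w=\sum_aw_af_a$. One EM step for the weights, on a RAG of size $r$, is
$$\operatorname{EM}(w,R)_b=\frac{w_b}{r}\sum_{x\in R}\frac{f_b(x)}{f_w(x)}.$$
There are $m$ agents, and agent $i$ has a RAG $R_i$ of size $r$ and strictly positive weights $w_i$. Fix $1\le k<m$ and $p\in[0,1]$. In each round, the agents $i=1,\dots,m$ take the following steps in turn.

1. **Partner.** With probability $p$, set $j=i$. Otherwise choose $j$ uniformly among the $k$ other agents whose weights are nearest to $w_i$ in Euclidean distance.
2. **Exchange.** Draw a query $x\sim f_{w_i}$ and an answer $y\sim f_v$, where $v=\operatorname{EM}(w_j,\Phi_xR_j)$.
3. **Update.** Replace $R_i$ by $\Phi_yR_i$, and then $w_i$ by $\operatorname{EM}(w_i,R_i)$.

This is Algorithm 1 of Wang et al. (2025), with each step using current values. We write $w_{i,a}(t)$ for the weight that agent $i$ gives to component $a$ after round $t$.

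## 3 Collapse and silos

**Definition 1.** A RAG $R$ is *$\varepsilon$-collapsed at $c$* if $R(S\setminus B(c,\varepsilon))\le\varepsilon|R|$.

### 3.1 Collapse of a single RAG

Our main result says that every admissible law has a collapse point.

**Theorem 1.** *Let the answers be independent with admissible law $\nu$. There is a point $c=c(\nu)\in S$ with the following property. For every $\varepsilon>0$ there are integers $T$ and $r_0$ such that, for all $r\ge r_0$, all $R_0$ of size $r$, and all $t\ge Tr$,*
$$\mathbb P\big(R_t\text{ is not }\varepsilon\text{-collapsed at }c\big)\le\exp\Big(-\frac{\varepsilon^2r}{8T}\Big).$$

Each step changes at most one entry, so the linear time scale cannot be improved. In equilibrium much more is true.

**Theorem 2.** *In the setting of Theorem 1 there is a random sequence $X_1,X_2,\dots$ in $S$ such that:*

*i. for every $r$ and every $R_0$ of size $r$, the law of $R_t$ converges in total variation to that of $\delta_{X_1}+\dots+\delta_{X_r}$;*

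*ii. $X_j\to c$ almost surely.*

*In cases (A) and (B), both statements also hold for every stationary ergodic stream with marginal $\nu$ whose finite-dimensional laws have full support. The point $c$ is then determined by the law of the stream.*

Thus one finite random variable bounds the number of entries outside $B(c,\varepsilon)$ for all $r$ at once. Enlarging the database eventually adds only near-duplicates. Theorems 1 and 2 are proved in Appendix A.

### 3.2 Collapse in interacting systems

Now consider one agent in an arbitrary system with answers in $S$. The other agents may be LLMs, and partners, prompts and retrieval may be chosen in any way. Let $\nu_s$ be the conditional law of the agent's $s$th incoming answer, given the history of the system.

**Theorem 3.** *Let $\mathcal K$ be a set of admissible laws on $S$ that is compact in total variation, and let $\varepsilon>0$. There are $\beta,\eta>0$ and integers $T,r_0$, not depending on the system, with the following property. For each $r\ge r_0$ and $t\ge Tr$, with probability at least $1-e^{-\beta r}$, the RAG $R_t$ is $\varepsilon$-collapsed at $c(\nu)$ for every $\nu\in\mathcal K$ that satisfies*
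$$\frac1{Tr}\sum_{s=t-Tr+1}^{t}\|\nu_s-\nu\|_{\rm TV}\le\eta .$$

The proof is in Appendix B. For example, $\mathcal K$ may consist of all mixtures of finitely many laws of type (B), Gaussian or not. If the $\nu_s$ lie in $\mathcal K$, a large RAG can stay diverse only while the law of what the agent hears keeps changing.

**Remark 2.** Theorem 3 gives a criterion for long-lived silos of black-box agents. Consider $m$ agents, each receiving one answer per round. Suppose their incoming laws are within $\eta$ of a fixed $\nu\in\mathcal K$ during the first $Tr$ rounds, and in every later round that begins with all $m$ RAGs $\varepsilon$-collapsed at $c(\nu)$. By a union bound and induction on $t$, all the RAGs are $\varepsilon$-collapsed at $c(\nu)$ throughout $Tr\le t\le e^{\beta r/2}$, with probability at least $1-me^{-\beta r/2}$. The answers themselves need not be concentrated near $c(\nu)$.

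### 3.3 Permanent polarization of GMM agents

A GMM agent polarizes even when its own beliefs have no effect on what it hears.

**Theorem 4.** *Let $\nu$ satisfy (B) and have a finite second moment. Suppose that $f_a(c(\nu))>f_b(c(\nu))$ for all $b\ne a$. For all sufficiently large $r$, and from every initial state, a GMM agent receiving independent answers from $\nu$ has $w_a(t)\to1$ exponentially fast, almost surely.*

In the network of Section 2.2, say that component $a$ *has a permanent silo* if at least $k+1$ agents have $w_{i,a}(t)\to1$ exponentially fast, and every other agent has $w_{i,a}(t)\to0$.

**Theorem 5.** *Suppose that $f_a(\mu_a)>f_b(\mu_a)$ whenever $b\ne a$. There is $r_0$, depending only on the components, such that the following hold for all $r\ge r_0$, all $m,k,p$, and every initial state.*

*i. Almost surely, for each $a$, either $a$ has a permanent silo, or the $(k+1)$st largest of $w_{1,a}(t),\dots,w_{m,a}(t)$ tends to $0$.*

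*ii. If $m>nk$, then almost surely some component has a permanent silo.*

*iii. The largest number of permanent silos that occurs with positive probability is $\min\{n,\lfloor m/(k+1)\rfloor\}$.*

*If $d=1$ and the components share one variance, then one may take $r_0=1$.*

The hypothesis holds whenever the means are distinct and the covariances are equal, however much the components overlap. Part i is a zero–one law: a topic on which more than $k$ agents repeatedly place non-vanishing weight captures those agents forever. Theorems 4 and 5 are proved in Appendix C.

## 4 Examples

### 4.1 Certainty about a topic that is never discussed

In case (B), the point $c(\nu)$ is fixed by every isometry that preserves $\nu$. Indeed, the equilibrium entries are past answers, among which ties have probability zero, so the equilibrium inherits the symmetry. In particular, $c(f_a)=\mu_a$.

Now take $\nu=\frac12\mathcal N(-1,\sigma^2)+\frac12\mathcal N(1,\sigma^2)$. Then $c(\nu)=0$ for every $\sigma$, so a large RAG fills with answers from the gap between the two topics. Give the agent three components of variance $\sigma^2$, with means $-1,0,1$. Its model class contains $\nu$ exactly. Yet by Theorem 4, for large $r$ it becomes certain of the middle component, whose true weight is zero.

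### 4.2 Why the hypotheses are needed

With two topics, the count of one topic is a random walk on $\{0,\dots,r\}$ that holds at the endpoints. If the topics are equally likely, its equilibrium is uniform. So the exceptional set in (C) cannot be omitted.

For the uniform law on a whole sphere, symmetry rules out a deterministic collapse point. So some geometric condition is needed in (A).

Finally, a stream that alternates $r$ answers near one point with $r$ answers near another keeps the RAG divided for a positive fraction of the time. So Theorem 3 needs a steadiness condition on the time scale $r$.

## 5 Discussion

A RAG that discards its oldest entry holds an independent sample from $\nu$, whose empirical law tends to $\nu$ as $r$ grows. Under farthest-point eviction, the same stream gives the limit $\delta_{c(\nu)}$. Polarization seen in a simulation with the latter rule therefore need not be a social effect. Repeating the simulation with the former rule is a natural control.

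Theorem 5 also shows where the informal argument for metastability fails. A long enough run of unusual answers can indeed move any agent. Inside a large silo, however, the competing weights decay exponentially, so the required run keeps growing, and with positive probability it never occurs.

Our results have limits. The constants $T$ and $r_0$ depend on the answer law, and they may be very large in high dimension or when $\nu$ has little mass near $c$. Apart from the last assertion of Theorem 5, we do not claim collapse or permanence for small RAGs. We also do not prove that any particular LLM network satisfies the steadiness condition of Theorem 3.

## 6 Conclusion

Farthest-point eviction turns a steady, diverse stream into a memory of a single point. This gives a theorem about polarization that does not depend on approximating LLMs by GMMs. It remains open to locate $c(\nu)$ in the absence of symmetry, to find the rate at which $X_j\to c$, and to describe groups of at most $k$ agents, which Theorem 5 leaves undecided.

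## Appendix A. Proofs of Theorems 1 and 2

Extend the stream to all $t\in\mathbb Z$. All subsets of $S$ below are Borel, and we may assume that $S$ has at least two points. In cases (A) and (B), the proof of Theorem 2 uses only that the stream is stationary and ergodic, with finite-dimensional laws of full support.

### A.1 Comparing RAGs

**Proposition 1.**

*i. If $R\le R'$, then $\Phi_yR\le\Phi_yR'$.*

*ii. Changing one answer changes $R_t(A)$ by at most $2$.*

*iii. In cases (A) and (B), after $r$ consecutive answers in $B(z,\rho)$, a RAG of size $r$ lies in $B(z,3\rho)$.*

*iv. For each $r$ there is a nonempty open set $W\subset S^{2r}$ such that, after $2r$ answers forming a point of $W$, every RAG of size $r$ consists of the last $r$ answers.*

*Proof.* i. Let $\xi'$ be the point evicted from $R'$. If $\xi'$ occurs in $R+\delta_y$, it is also evicted from $R$. Otherwise $R+\delta_y\le R'+\delta_y-\delta_{\xi'}$.

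ii. By i, both $\Phi_yR$ and $\Phi_yR'$ contain $\Phi_y(R\wedge R')$. Since $\Phi_y$ preserves size, $|\Phi_yR\setminus\Phi_yR'|\le|R\setminus R'|$. (This is the argument of Crandall and Tartar, 1980.) Just after the changed answer, each of the two RAGs has at most two entries that the other lacks, and this remains true thereafter.

iii. This is a variant of Proposition 3 of Wang et al. (2025). If none of the $r$ evicted points is in $B(z,\rho)$, the $r$ answers fill the RAG. Otherwise, at some step the farthest entry is within $2\rho$ of the answer. All entries then lie in $B(z,3\rho)$, and the remaining answers preserve this.

iv. In case (C), repeat one answer. Otherwise take $z\ne z'$, $\rho=\operatorname{dist}(z,z')/7$, and $W=B(z,\rho)^r\times B(z',\rho)^r$. By iii, each of the last $r$ answers is more than $3\rho$ from the entries left by the first $r$ steps. It is less than $2\rho$ from the newer entries. So all the older entries are evicted. ∎

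For independent answers and deterministic $R_0$, part ii and the bounded differences inequality (McDiarmid, 1989) give, for either sign and $u>0$,
$$\mathbb P\big(\pm(R_t(A)-\mathbb ER_t(A))\ge u\big)\le e^{-u^2/(2t)}.\tag{1}$$

By ergodicity, blocks in $W$ occur infinitely often in both time directions. Hence all RAGs of size $r$ started sufficiently far in the past agree at time $t$. Call their common value $R^r_t$. This is a stationary ergodic process, and $R^r_t$ is a function of $(y_s)_{s\le t}$. Every RAG of size $r$ started at time $0$ equals $R^r_t$ from a finite random time onward, and that time does not depend on the initial RAG.

By Proposition 1.i, $R^{r-1}_0\le R^r_0$. Define $X_r$ by $R^r_0-R^{r-1}_0=\delta_{X_r}$, where $R^0_0=0$. This proves Theorem 2.i.

### A.2 Pricing a region

**Definition 2.** A *subsidized RAG* is a sequence $(P_t)_{t\ge0}$ of finite random RAGs with $P_t\ge\Phi_{y_t}P_{t-1}$. It may depend on the whole stream and on independent auxiliary randomness. Its *additions* are $P_0$ and the differences $P_t-\Phi_{y_t}P_{t-1}$, and
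$$\operatorname{cost}(P)=\limsup_{t\to\infty}\frac{\mathbb E|P_t|}{t}.$$
It *holds* $A$ if $P_t(A)\ge1$ for all $t$. For nonempty $A$, the *price* $\kappa(A)\in[0,1]$ is the infimum of the costs of subsidized RAGs that hold $A$. We call $A$ *costly* if $\kappa(A)>0$, and set
$$D=\{x\in S:\ \kappa(B(x,\rho))=0\text{ for all }\rho>0\}.$$

**Proposition 2.** *Let $P$ and $P'$ be subsidized RAGs.*

*i. (Merging.) Some subsidized RAG contains both at all times and has cost at most $\operatorname{cost}(P)+\operatorname{cost}(P')$.*

*ii. (Patching.) $\kappa(A)\le\operatorname{cost}(P)+\limsup_t\mathbb P(P_t(A)=0)$.*

*iii. (Balance.) If $\xi_s$ is the point that $y_s$ evicts from $P_{s-1}$, then for every $U\subset S$,*
$$\limsup_{t\to\infty}\Big|\frac1t\sum_{s=1}^t\mathbb P(\xi_s\in U)-\nu(U)\Big|\le\operatorname{cost}(P).$$

*Proof.* For i, make the additions of both $P$ and $P'$. For ii, make the additions of $P$, and also add a point of $A$ whenever $P_t(A)=0$. The required inclusions follow by induction from Proposition 1.i.

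For iii, the number of evictions from $U$ up to time $t$, minus the number of answers in $U$, equals the number of additions in $U$ minus $P_t(U)$. The last two quantities both lie in $[0,|P_t|]$. ∎

**Proposition 3.** *Every closed set disjoint from $D$ is covered by finitely many costly sets. For each costly set $A$, almost surely $X_j\in A$ for only finitely many $j$. In particular, $D\ne\emptyset$.*

*Proof.* Each point outside $D$ is the center of a costly ball. This proves the first claim for compact sets. In case (B), choose $L$ with $\nu\{\|y\|>L\}<1/2$. If $P$ holds $\{\|x\|>3L\}$, every answer of norm at most $L$ evicts a point of norm greater than $L$. By balance, $\operatorname{cost}(P)\ge1-2\nu\{\|y\|>L\}$. So $\{\|x\|>3L\}$ is costly, and the first claim follows.

Since $|R^r_1(A)-R^r_0(A)|\le1$, the event $\{\sup_rR^r_0(A)=\infty\}$ is shift invariant. It therefore has probability $0$ or $1$. In the latter case, $\mathbb P(R^r_0(A)=0)\to0$ as $r\to\infty$. Each $R^r$ has cost zero, so patching gives $\kappa(A)=0$. This proves the second claim.

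If $D$ were empty, the two claims applied to $S$ would leave only finitely many indices $j$. ∎

### A.3 Only one point is free

**Lemma 1.** *For admissible $\nu$, the set $D$ consists of one point.*

*Proof in cases (A) and (B).* Suppose that $a\ne b$ lie in $D$. Take $z$ as in (A), or $z=(a+b)/2$ in case (B), and put
$$Y_\rho=\big\{y:\ \operatorname{dist}(y,z)+2\rho>\max\{\operatorname{dist}(y,a),\operatorname{dist}(y,b)\}\big\}.$$
By merging, there are subsidized RAGs of arbitrarily small cost that hold both $B(a,\rho)$ and $B(b,\rho)$. For $y\notin Y_\rho$, such a RAG has an entry farther from $y$ than any point of $B(z,\rho)$. So only answers in $Y_\rho$ can evict from $B(z,\rho)$, and balance gives
$$\nu(B(z,\rho))\le\nu(Y_\rho)\qquad\text{for all }\rho>0.\tag{2}$$

In case (A), compactness makes $Y_\rho$ empty for small $\rho$, while the left side of (2) is positive.

In case (B), we have $\max\{\|y-a\|^2,\|y-b\|^2\}\ge\|y-z\|^2+\|a-b\|^2/4$. Hence every $y\in Y_\rho$ satisfies $\|y-z\|>\|a-b\|^2/(16\rho)-\rho$. The moment condition gives $\nu(Y_\rho)=o(\rho^d)$ as $\rho\to0$, while the left side of (2) is at least a positive multiple of $\rho^d$. Both cases give a contradiction. ∎

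*Proof in case (C).* Fix $J\subset S$ with $|J|\ge2$, and fix $a\in J$. Allow RAGs to have infinite multiplicity at the points of $J$. The definition of $\Phi_y$ and Proposition 1.i are unchanged.

Let $H_0$ have infinite multiplicity on $J$ and no other entries. Put $H_t=\Phi_{y_t}H_{t-1}$, with evicted points $\xi_t$, and $N_t=H_t(S\setminus J)$. Let $E_J$ be the set of laws $\nu$ for which $(N_t)$ is tight and
$$\frac1t\sum_{s=1}^t\mathbb P(\xi_s\in J\setminus\{a\})\longrightarrow\nu(J\setminus\{a\}).\tag{3}$$
This set is Borel, because the finite-time probabilities are polynomials in $\nu$. The exceptional set in (C) is $\bigcup_JE_J$. It suffices to prove two claims.

*Claim 1: if $D=J$, then $\nu\in E_J$.* For $\gamma>0$, merging gives a subsidized RAG $P$ of cost below $\gamma$ that holds each point of $J$. Raising its multiplicities on $J$ to infinity changes none of its evictions, and produces a process that contains $H$. So $P_t\ge H_t$ off $J$, and whenever $P$ evicts a point of $J$, the process $H$ evicts the same point. Apply balance to $P$ and let $\gamma\to0$. This gives
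$$\liminf_{t\to\infty}\frac1t\sum_{s=1}^t\mathbb P(\xi_s=b)\ge\nu(\{b\})\qquad(b\in J).\tag{4}$$

Next fix $z\notin J$. Start the process $H$ at time $-t$ and count the copies of $z$ at time $0$. This count has the law of $H_t(\{z\})$, and it is nondecreasing in $t$ by monotonicity. The event that it diverges is shift invariant. If that event had probability one, then
$$\mathbb P(P_t(\{z\})=0)\le\mathbb P(H_t(\{z\})=0)\to0.$$
Patching would then give $\kappa(\{z\})\le\gamma$ for every $\gamma$, contrary to $z\notin D$. So the count has a finite limit almost surely, and $(N_t)$ is tight.

Since $N_t\le t$, it follows that $\mathbb EN_t/t\to0$. Evictions from $S\setminus J$ therefore have mean rate $\nu(S\setminus J)$, and evictions from $J$ have mean rate $\nu(J)$. This forces convergence and equality in (4) for each $b$, which proves (3).

*Claim 2: for $0<q<1$, the laws $\nu$ and $\nu'=(1-q)\nu+q\delta_a$ are not both in $E_J$.* Suppose they are. Generate a $\nu'$-stream by declaring each step independently to be *extra*, with probability $q$, or *ordinary*. Extra steps have answer $a$, and ordinary steps have answers drawn from $\nu$. Let $H'$ process all steps, and let $H$ process only the ordinary ones.

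An extra step can only decrease $H'$, so $H'\le H$ at all times. Whenever $H$ evicts a point of $J$, the process $H'$ therefore evicts it too. By (3) for $\nu$, the ordinary steps alone make $H'$ evict from $J\setminus\{a\}$ at mean rate at least
$$(1-q)\nu(J\setminus\{a\})=\nu'(J\setminus\{a\}).$$

Choose $N$ with $\mathbb P(H'_t(S\setminus J)\le N)\ge1/2$ for all $t$, and divide time into blocks of length $N+1$. With probability at least $q^{N+1}/2$, a block starts with at most $N$ entries outside $J$ and consists of extra steps. An extra step adds nothing outside $J$ and never evicts $a$. Such a block therefore contains an eviction from $J\setminus\{a\}$. So the extra steps contribute a further positive rate, contradicting (3) for $\nu'$.

By Claim 2, each segment from $\delta_a$ to the opposite face of the simplex meets $E_J\setminus\{\delta_a\}$ at most once. By Fubini's theorem, $E_J$ is null. ∎

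Write $D=\{c\}$ and $F_\varepsilon=S\setminus B(c,\varepsilon)$. Proposition 3 shows that, almost surely, $X_j\in F_\varepsilon$ for only finitely many $j$. This completes the proof of Theorem 2.

### A.4 Collapsing in linear time

The answers are now independent. In this subsection, "for large $T$ and $r$" means for every sufficiently large integer $T$, every $r\ge r_0(T)$, and every deterministic $R_0$ of size $r$. Our goal is the following.

**Lemma 2.** *If $A$ is costly and $0<\alpha<1$, then $\mathbb ER_{Tr}(A)\le\alpha r$ for large $T$ and $r$.*

We first prove a time-averaged version. We then use it to find a time at which the RAG is nearly motionless.

**Proposition 4.** *For all $\varepsilon,\zeta>0$, we have $\frac1{Tr}\sum_{t=1}^{Tr}\mathbb ER_t(F_\varepsilon)\le\zeta r$ for large $T$ and $r$.*

*Proof.* By Proposition 3, it suffices to prove this with a costly set $A$ in place of $F_\varepsilon$. Put $\gamma=\kappa(A)/3$ and
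$$G=\{1\le g\le Tr:\ \mathbb ER_g(A)\ge\zeta r/2\}.$$
Let $P$ be the subsidized RAG that, at each time, independently with probability $\gamma/r$, adds a whole copy of $R_0$. Its cost is $\gamma$.

Fix $t>Tr$. Except with probability at most $e^{-\gamma|G|/r}$, a copy was added at time $t-g$ for some $g\in G$. Condition on the addition times and take the least such $g$. Then $P_t$ contains the image of $R_0$ under the last $g$ answers. By (1), this image misses $A$ with probability at most $e^{-\zeta^2r/(8T)}$. Patching gives
$$3\gamma\le\gamma+e^{-\gamma|G|/r}+e^{-\zeta^2r/(8T)}.$$
For large $r$ the last term is at most $\gamma$, and so $|G|\le r\gamma^{-1}\log(1/\gamma)$. The time average of $\mathbb ER_t(A)$ is at most $\zeta r/2+|G|/T$, which is at most $\zeta r$ for large $T$. ∎

**Proposition 5.** *Let $0<\alpha<1$, $\zeta>0$, and $h=\lfloor\alpha r/4\rfloor$. For large $T$ and $r$, there is $s\in\{0,\dots,Tr-h\}$ with $\mathbb E|R_s\setminus R_{s+h}|\le\zeta h$.*

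*Proof.* Choose $\varepsilon$ with $\nu(B(c,\varepsilon)\setminus\{c\})\le\zeta/4$. Let $u_s$ and $v_s$ be the masses that $R_{s+h}\setminus R_s$ and $R_s\setminus R_{s+h}$, respectively, give to $S\setminus\{c\}$. Since size is conserved,
$$\Delta_s:=R_{s+h}(\{c\})-R_s(\{c\})=v_s-u_s.$$
Therefore $|R_s\setminus R_{s+h}|=\max\{u_s,v_s\}\le2u_s+\Delta_s$.

An entry counted by $u_s$ either lies in $F_\varepsilon$ or arrived in $B(c,\varepsilon)\setminus\{c\}$ during these $h$ steps. So $\mathbb Eu_s\le\zeta h/4+\mathbb ER_{s+h}(F_\varepsilon)$. The sum of the $\Delta_s$ telescopes to at most $hr$, and there are at least $(T-1)r$ values of $s$. The average of $\mathbb E|R_s\setminus R_{s+h}|$ over $s$ is thus at most
$$\frac{\zeta h}2+\frac2{(T-1)r}\sum_{t=1}^{Tr}\mathbb ER_t(F_\varepsilon)+\frac h{T-1}.$$
By Proposition 4, applied with a sufficiently small multiple of $\alpha\zeta$, this is at most $\zeta h$ for large $T$ and $r$. ∎

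A nearly motionless RAG is cheap to restore repeatedly. If it later put many entries in $A$, repeated restoration would hold $A$ for less than its price.

*Proof of Lemma 2.* Take $h$ and $s$ from Proposition 5, with $\zeta=\alpha\kappa(A)/8$, and put $g=Tr-s$. For a RAG $Q$ of size $r$, let $Q_t$ be its image under $t$ fresh answers, and define
$$\varphi(Q)=\mathbb E|Q\setminus Q_h|,\qquad\psi(Q)=\mathbb EQ_g(A).$$
Suppose that $\mathbb ER_{Tr}(A)>\alpha r$. The Markov property gives $\mathbb E\psi(R_s)>\alpha r$ and $\mathbb E\varphi(R_s)\le\zeta h$. Since $\psi\le r$,
$$\mathbb P\big(\psi(R_s)\ge\alpha r/2\big)\ge\alpha/2,\qquad\mathbb P\big(\varphi(R_s)>4\zeta h/\alpha\big)\le\alpha/4.$$
So there is a deterministic $Q$ with $\psi(Q)\ge\alpha r/2$ and $\varphi(Q)\le h\kappa(A)/2$.

Start a subsidized RAG at $P_0=Q$. At every multiple of $h$, add whichever entries of $Q$ are missing. Just before such an addition, the RAG contains the image of $Q$ under the last $h$ answers. Each addition therefore has mean size at most $\varphi(Q)$, and $\operatorname{cost}(P)\le\kappa(A)/2$.

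For $t\ge g$, choose $j\ge0$ with $g\le t-jh<g+h$. Then $P_t$ contains the image of $Q$ under the last $t-jh\le(T+1)r$ answers. A step changes the count in $A$ by at most one, so this image has on average at least $\alpha r/2-h\ge\alpha r/4$ entries in $A$. By (1) and patching,
$$\kappa(A)\le\frac{\kappa(A)}2+\exp\Big(-\frac{\alpha^2r}{32(T+1)}\Big).$$
This is false for large $r$. ∎

*Proof of Theorem 1.* Cover $F_\varepsilon$ by finitely many costly sets and apply Lemma 2 to each. This gives $T$ and $r_0$ such that $\mathbb ER_{Tr}(F_\varepsilon)\le\varepsilon r/2$ for every $R_0$ of size $r\ge r_0$. Inequality (1), with $u=\varepsilon r/2$, gives the theorem at $t=Tr$. For later $t$, condition on $R_{t-Tr}$. ∎

## Appendix B. Proof of Theorem 3

We may assume $\varepsilon<1/2$, and it suffices to obtain $3\varepsilon$-collapse. First fix $\nu\in\mathcal K$, and let $T_\nu$ be given by Theorem 1 for $\varepsilon/2$.

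During the $T_\nu r$ steps ending at $t$, couple each $y_s$ maximally, given the past, with an answer $y'_s$ of law $\nu$. The $y_s'$ are independent of each other and of the RAG at the start of this window. Let $Z$ count the steps with $y_s\ne y'_s$, and let $V$ be the sum of $\|\nu_s-\nu\|_{\rm TV}$ over the window. Successive conditioning gives $\mathbb E\exp(Z-(e-1)V)\le1$, so
$$\mathbb P\big(Z>\varepsilon r/4,\ V\le\varepsilon r/12\big)\le e^{-\varepsilon r/12}.$$
By Proposition 1.ii, replacing the $y_s$ by the $y'_s$ changes $R_t(F_\varepsilon)$ by at most $2Z$. Theorem 1 now yields, for large $r$,
$$\mathbb P\big(V\le\varepsilon r/12,\ R_t\text{ is not }\varepsilon\text{-collapsed at }c(\nu)\big)\le e^{-\varepsilon r/12}+e^{-\varepsilon^2r/(32T_\nu)}.\tag{5}$$

Cover $\mathcal K$ by finitely many total variation balls, with centers $\nu^j\in\mathcal K$ and radii $\varepsilon/(24T_{\nu^j})$. Put $T=\max_jT_{\nu^j}$ and $\eta=\varepsilon/(24T)$. For some $\beta>0$ and all large $r$, the union of the events in (5) for these centers has probability at most $e^{-\beta r}$.

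Suppose that $\nu$ lies in the $j$th ball and satisfies the condition in the theorem. By the triangle inequality, $V\le\varepsilon r/12$ for the center $\nu^j$. Outside the above union, $R_t$ is therefore $\varepsilon$-collapsed at $c(\nu^j)$.

It remains to compare $c(\nu^j)$ with $c(\nu)$. Apply what we have just proved, together with Theorem 1, to an independent $\nu$-stream. This shows that some RAG is $\varepsilon$-collapsed at both points. As $\varepsilon<1/2$, the two points are within $2\varepsilon$ of each other. Hence $R_t$ is $3\varepsilon$-collapsed at $c(\nu)$. ∎

## Appendix C. Proofs of Theorems 4 and 5

For a RAG of size $r$, write
$$\ell_{ab}(R)=\frac1r\sum_{x\in R}\frac{f_b(x)}{f_a(x)}.$$
Since $f_w\ge w_af_a$,
$$\operatorname{EM}(w,R)_b\le\frac{w_b}{w_a}\,\ell_{ab}(R).\tag{6}$$

### C.1 Contracting the weights

**Proposition 6.** *Under the hypotheses of Theorem 4, there is a positive function $\Gamma$ on RAGs such that, for all $w$ and all $b\ne a$,*
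$$\ell_{ab}(R)\le\Gamma(R),\qquad\frac{\operatorname{EM}(w,R)_b}{\operatorname{EM}(w,R)_a}\le\Gamma(R)\,\frac{w_b}{w_a},$$
*and such that $\log\Gamma(R^r_0)$ is integrable, with negative mean, for all large $r$.*

*Proof.* Choose $\varepsilon>0$ and $\theta\in(0,1)$ such that $f_b/f_a\le\theta$ on $B(c,\varepsilon)$ for all $b\ne a$. Let $L(R)$ be the largest value of $f_b(x)/f_{b'}(x)$ over $x\in R$ and all $b,b'$. Put
$$\Gamma(R)=\theta+L(R)^3\,\frac{R(F_\varepsilon)}{|R|}.$$
The EM step multiplies $w_b/w_a$ by an average of $f_b/f_a$ over $R$, with weights proportional to $f_a/f_w\in[1/L(R),L(R)]$. Both inequalities follow.

Let $\xi$ be the point that $y_1$ evicts from $R^r_0$. Taking expectations in $R^r_1-R^r_0=\delta_{y_1}-\delta_\xi$ shows that $\xi$ has law $\nu$. Every $x\in R^r_0$ satisfies $\|x-y_1\|\le\|\xi-y_1\|$, and hence $\|x\|\le\|\xi\|+2\|y_1\|$. Letting $r\to\infty$ gives
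$$\mathbb E\sup_j\|X_j\|^2\le9\,\mathbb E\|y_1\|^2<\infty .$$
Gaussian log-likelihood ratios grow at most quadratically, so $\sup_r\log L(R^r_0)$ is integrable. By Theorem 2, $R^r_0(F_\varepsilon)/r\to0$ almost surely. Dominated convergence gives $\mathbb E\log\Gamma(R^r_0)\to\log\theta<0$. ∎

*Proof of Theorem 4.* The agent's RAG eventually equals $R^r_t$. By Proposition 6 and the ergodic theorem, almost surely
$$\limsup_{t\to\infty}\frac1t\log\frac{w_b(t)}{w_a(t)}\le\mathbb E\log\Gamma(R^r_0)<0\qquad(b\ne a).\qquad∎$$

Let $\Lambda_{ab}=\mathbb E\log\ell_{ab}(R^r_0)$, where the equilibrium RAG is fed by independent answers from $f_a$. The moment bound above shows that this logarithm is integrable.

**Proposition 7.** *Under the hypothesis of Theorem 5, $\Lambda_{ab}<0$ for all $b\ne a$ and all large $r$. If $d=1$ and the variances are equal, this holds for every $r\ge1$.*

*Proof.* Since $c(f_a)=\mu_a$ (Section 4.1), the first assertion follows from Proposition 6.

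For the second, standardize so that $f_a=\mathcal N(0,1)$ and $f_b=\mathcal N(\omega,1)$ with $\omega\ne0$. Let $x_-\le x_+$ be the extreme entries of $R^r_0$, and let $\bar x$ be its mean. The next answer evicts $x_+$ if it falls below $(x_-+x_+)/2$, and $x_-$ if it falls above. So the endpoint of larger modulus is evicted with probability at least $1/2$. The evicted point is standard normal, and therefore
$$1\ge\mathbb E\,\frac{x_-^2+x_+^2}2=\mathbb E\,\frac{(x_+-x_-)^2}4+\mathbb E\,\frac{(x_++x_-)^2}4 .$$
The entries belong to a countable independent Gaussian family, so $x_++x_-\ne0$ almost surely. Thus $\mathbb E(x_+-x_-)^2<4$.

Hoeffding's lemma (1963) states that $\log\mathbb Ee^{\omega Z}\le\omega\mathbb EZ+\omega^2(x_+-x_-)^2/8$ for any random variable $Z$ in $[x_-,x_+]$. Applied to a uniformly chosen entry, it gives
$$\log\ell_{ab}(R^r_0)\le\omega\bar x+\frac{\omega^2(x_+-x_-)^2}8-\frac{\omega^2}2 .$$
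By symmetry $\mathbb E\bar x=0$, so $\Lambda_{ab}<0$. ∎

### C.2 Capturing a group

The $\Lambda_{ab}$ play the role of invasion rates in population models, where negative rates make a boundary state attracting (Benaïm and Schreiber, 2019). We prove the version we need directly, uniformly in the stored entries.

**Lemma 3.** *Suppose that $f_a(\mu_a)>f_b(\mu_a)$ and $\Lambda_{ab}<0$ whenever $b\ne a$. Take disjoint groups of at least $k+1$ agents each, and assign a component to each group. Let $a(i)$ be the component assigned to agent $i$. For every $\alpha>0$ there is $q>0$ such that, from any state in which all grouped agents have $w_{i,a(i)}\ge\alpha$, with probability at least $q$ they all have $w_{i,a(i)}(t)\to1$ exponentially fast.*

*Proof.* Put $a(i)=1$ for ungrouped agents.

*Step 1: reaching nearly pure weights.* Choose $\rho>0$ and $\theta<1$ such that $f_b/f_a\le\theta$ on $B(\mu_a,3\rho)$ for all $b\ne a$. Whatever the past, an answer to $i$ falls in $B(\mu_{a(i)},\rho)$ with probability at least $\min_{a,b}\int_{B(\mu_a,\rho)}f_b>0$. Suppose this happens for every agent during $r+N$ rounds.

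Fix an agent and write $a=a(i)$. Its newest entry $y$ satisfies $f_a(y)\ge f_w(y)$, so each round divides $w_a$ by at most $r$. After $r$ rounds its RAG lies in $B(\mu_a,3\rho)$, by Proposition 1.iii. Each further round multiplies every $w_b/w_a$, $b\ne a$, by at most $\theta$. A grouped agent thus ends with $1-w_a\le\theta^Nr^r/\alpha$.

So for every $u>0$, with probability bounded below in terms of $\alpha$, $u$ and the model parameters, we reach a state in which all RAGs lie in $U=\bigcup_aB(\mu_a,3\rho)$ and all grouped agents have $1-w_{i,a(i)}\le u$. Restart time there. It suffices to show that, for some $u$, capture from every such state has probability at least $1/2$.

*Step 2: a favorable event.* For each agent $i$, round $t$ and component $b$, take independent samples $Y_{itb},Y'_{itb}\sim f_b$. Also take independent uniform variables $V_{it}$ on $[0,1]$. Realize the query of $i$ in round $t$ as $Y'_{itb}$, with $b$ drawn from $w_i$. Realize the answer as $Y_{itb}$, with $b$ drawn from $v$ in such a way that $b=a(i)$ whenever $V_{it}>1-v_{a(i)}$.

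Let $\widehat R_{it}$ be the RAG that $i$ would have after round $t$ if it received $Y_{i,s,a(i)}$ in every round $s$. Let $M_t$ be the supremum of $|\log(f_b/f_{b'})|$ over all $b,b'$, over $U$, and over all the samples of rounds up to $t$. Choose $\lambda>0$ with $\Lambda_{ab}<-2\lambda$ for all $b\ne a$.

There is a constant $K$, independent of the starting state, such that with probability at least $1/2$, for all $t\ge1$, all $i$, and all $b\ne a(i)$,
$$M_t\le K+\lambda t,\qquad V_{it}>\frac1{Kt^2},\qquad\sum_{s=1}^t\log\ell_{a(i)b}(\widehat R_{is})\le K-2\lambda t.\tag{7}$$
To see this, it suffices to show that each bound holds almost surely with a finite random $K$ that does not depend on the starting state. The first holds because integrability gives $M_t=o(t)$. The second follows from the Borel–Cantelli lemma. For the third, $\widehat R_{is}$ equals the equilibrium RAG after a finite time $\tau$ that does not depend on its initial value. The terms up to $\tau$ contribute at most $\tau M_\tau$, and the ergodic theorem bounds the rest.

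*Step 3: remaining in the silo.* Put $\varepsilon_t=2ue^{K-2\lambda t}$. Choose $u$ so small that
$$\sum_{t\ge0}\varepsilon_t\le\frac18,\qquad8\varepsilon_{t-1}e^{K+\lambda t}\le\frac1{Kt^2}\quad(t\ge1).$$
We claim that, on the event (7), every grouped agent $i$ receives $Y_{i,t,a(i)}$ in round $t$ and has $1-w_{i,a(i)}(t)\le\varepsilon_t$. The weight bound holds at $t=0$. We use induction over the successive updates.

Consider the update of $i$ in round $t$, and write $a=a(i)$. Every member of its group currently has $1-w_a\le\varepsilon_{t-1}$. The weight vectors of any two members are therefore within $2\sqrt2\,\varepsilon_{t-1}\le3\varepsilon_{t-1}$ of each other. The group contains at least $k$ agents besides $i$. Hence the partner $j$, whether or not it belongs to the group, satisfies $\|w_j-w_i\|\le3\varepsilon_{t-1}$, and so
$$1-w_{j,a}\le4\varepsilon_{t-1}\le\tfrac12 .$$
By (6) and (7),
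$$1-v_a\le8\varepsilon_{t-1}e^{M_t}<V_{it}.$$
So the answer is $Y_{ita}$, and the new RAG is $\widehat R_{it}$. Iterating (6) now gives, for $b\ne a$,
$$w_{i,b}(t)\le\frac{w_{i,b}(0)\,e^{K-2\lambda t}}{\prod_{s<t}(1-\varepsilon_s)}\le2w_{i,b}(0)\,e^{K-2\lambda t}.$$
Summing over $b\ne a$ completes the induction. ∎

*Proof of Theorem 5.* Take $r_0$ from Proposition 7. Fix a component $a$, a set $G$ of at least $k+1$ agents, and $\alpha>0$. Let $C$ be the event that $w_{i,a}(t)\to1$ exponentially fast for all $i\in G$, and let $\mathcal F_t$ be the history through round $t$.

By Lemma 3, $\mathbb P(C\mid\mathcal F_t)\ge q$ whenever $\min_{i\in G}w_{i,a}(t)\ge\alpha$. By Lévy's zero–one law, $\mathbb P(C\mid\mathcal F_t)\to\mathbf 1_C$ almost surely. Let $\alpha$ range over the positive rationals. Almost surely, for all $a$ and all such $G$,
$$\limsup_{t\to\infty}\ \min_{i\in G}w_{i,a}(t)>0\quad\Longrightarrow\quad w_{i,a}(t)\to1\text{ exponentially fast for all }i\in G.\tag{8}$$

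If the $(k+1)$st largest weight on $a$ does not tend to $0$, then some $G$ of size $k+1$ satisfies the premise of (8), since there are finitely many choices of $G$. If another agent $i$ has $\limsup_tw_{i,a}(t)>0$, then $G\cup\{i\}$ satisfies the premise too. This proves i.

Every agent gives weight at least $1/n$ to some component. If $m>nk$, then at each time some component receives such weight from at least $k+1$ agents. The second alternative in i therefore cannot hold for every $a$. This proves ii.

Finally, distinct permanent silos have distinct components and disjoint sets of at least $k+1$ members, so there are at most $\min\{n,\lfloor m/(k+1)\rfloor\}$ of them. The initial weights are positive, so Lemma 3 shows that this many occur with positive probability. This proves iii. ∎
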